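# Multiobjective bilevel optimization with analytic data at the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract** We study optimistic multiobjective bilevel problems whose objectives and constraints are real analytic on a neighborhood of a box and are accessible only through approximate function values. The ordering cones are semialgebraic over $\mathbb Q$. No convexity, constraint qualification or second order condition is assumed, and the induced set need not be closed. We give a method which, for every such problem and all sufficiently small $\varepsilon$, approximates the exact efficient set within Hausdorff distance $\varepsilon$. It uses $O(\log^s(1/\varepsilon))$ evaluations if this set has dimension $s\ge1$, and $O(\log\log(1/\varepsilon))$ if it is finite. Its running time is polynomial in $\log(1/\varepsilon)$. The constants, the polynomial and the threshold for $\varepsilon$ depend on the problem. With $m_2$ upper level objectives the exponent $s$ is at most $m_2-1$, regardless of the numbers of variables and of lower level objectives. For the componentwise upper level ordering we prove matching worst-case lower bounds.

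**Keywords** Multiobjective optimization · Bilevel optimization · Adaptive refinement · Evaluation complexity · Subanalytic sets

**Mathematics Subject Classification** 90C29 · 90C26 · 90C60 · 32B20

## 1 Introduction

In a multiobjective bilevel problem a leader chooses a parameter, a follower answers with a minimal point of a vector optimization problem, and the leader compares the outcomes by several criteria. The numerical task is to approximate the leader's whole efficient set.

Eichfelder [9] proposed an algorithm for nonconvex problems of this kind. She approximated the feasible set of the upper level, called the induced set, by almost equidistant points. She then refined the approximation only near its non-dominated points. The algorithm treats two objectives on each level and one upper level variable. Its convergence theorem [9, Theorem 5.1] concerns the initial discretization and gives no rate. It assumes linear independence of active gradients, second order conditions, injectivity, and that weakly minimal points are minimal. This leaves two questions: can the exact efficient set be approximated without such assumptions, and how much can adaptive refinement save?

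Other convergence results use convexity or generalized convexity [6,16], or aim at Pareto stationary points [19]. Regularity at every value of the upper level variable is a real restriction, even for a scalar lower level [13]. Smoothness alone gives little structure: Bolte et al. [4] show that $C^\infty$ bilevel programming is as hard as lower semicontinuous minimization. Problems with rational polynomial data can be solved by quantifier elimination [2]. For analytic data, Miller [15] gives an exact procedure, but it needs an oracle for exact zero tests.

We answer both questions for analytic data on a box, with ordering cones that are semialgebraic over $\mathbb Q$, using approximate function values only. If the efficient set has dimension $s\ge1$, then for all large $k$ our method computes it to $k$ binary digits from

$$O(k^s)\ \text{ evaluations},\qquad s\le m_2-1 .$$

If the set is finite, $O(\log k)$ evaluations suffice. For two upper level objectives the count is therefore at most linear in the number of digits, however degenerate the lower level may be. The same holds for the solution set and the induced set, each with its own dimension. For the efficient set under the componentwise ordering, the worst-case orders cannot be improved. We know of no earlier bound of this kind without regularity assumptions.

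The result is asymptotic. Its constants and the first $k$ for which it applies depend on the problem, and we do not estimate them. No threshold can serve all problems (Remark 2.2).

The method has two parts. The first finds, after finitely many wrong guesses, an exact description of the efficient set as a projection of sets of dimension at most $s$ given by equations and inequalities. Such a description exists by a theorem of Gabrielov [10]. We show that it can be recognized from inexact values by repeated use of a dominance filter. The second part doubles the number of correct digits in each iteration and samples only near these sets.

Several ideas come from other work. Identification in the limit is due to Gold [12]. Widely separated tolerances are used for definable sets by Gabrielov and Vorobjov [11]. Adding derivatives to obtain fast convergence at singular points is the idea of deflation [14]. Our sample points form a barycentric spanner in the sense of Awerbuch and Kleinberg [1], and we count them by an estimate in the spirit of Bombieri and Pila [5].

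Sections 2 and 3 fix the notation and state the results we cite. Section 4 treats the filter and the sampling. The method and its convergence theorem follow in Sect. 5, and the lower bounds in Sect. 6.

## 2 Basic notations in multiobjective bilevel optimization

Let $I=[0,1]$. All norms are maximum norms unless marked otherwise. We put $\operatorname{dist}(z,\emptyset)=1$ and, for $A,A'\subset I^n$,

$$d_H(A,A')=\sup_{z\in I^n}|\operatorname{dist}(z,A)-\operatorname{dist}(z,A')| .$$

This is the Hausdorff distance if both sets are nonempty. It equals $1$ if exactly one is empty.

Let $K\neq\{0\}$ be a closed pointed convex cone. A feasible point $w$ is *$K$-minimal* for an objective $h$ if no feasible $w'$ satisfies $h(w)-h(w')\in K\setminus\{0\}$.

For $y\in I^{n_2}$, let $\Psi(y)$ be the set of $K^1$-minimal points of $f(\cdot,y)$ on $\{x\in I^{n_1}\mid g(x,y)\ge0\}$. We consider

$$
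\begin{aligned}
&\min_{x,y}\ F(x,y)\\
&\text{subject to } x\in\Psi(y),\quad \tilde g(x,y)\ge0,\quad y\in I^{n_2},
\end{aligned}\tag{2.1}
$$

with respect to a cone $K^2$. Here $f$ has $m_1$ components and $F$ has $m_2$ components. The feasible set of (2.1) is the *induced set* $\Omega$. Its $K^2$-minimal points form the *solution set* $\mathcal M$, and $\mathcal E=F(\mathcal M)$ is the *efficient set*. These sets may be empty or nonclosed.

Put $d=n_1+n_2\ge1$. We assume throughout:

- The components $\varphi_1,\varphi_2,\dots$ of $f,g,\tilde g,F$, called the *data*, are real analytic on a neighborhood of $I^d$.
- $F(I^d)\subset I^{m_2}$. This can be arranged by a translation and a positive scaling.
- $K^1$ and $K^2$ are given by Boolean combinations of polynomial inequalities with rational coefficients.

The dimensions, the numbers of constraints and the cones make up the *format* of the problem.

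**Definition 2.1** An *evaluation* submits a dyadic point $w\in I^d$ and an integer $\ell$, written in unary, to a fixed oracle. For each $\varphi_i$ the oracle returns a multiple of $2^{-\ell}$ within $2^{-\ell}$ of $\varphi_i(w)$. A *method* is a Turing machine which knows the format, receives an integer $k\ge2$, makes evaluations, and returns a semialgebraic set described by integer polynomials.

**Remark 2.2** For no $k$ can a method achieve accuracy $2^{-k}$ on all problems. Take scalar objectives $f=cx_1$ and $F=1-x_1$ on the box. Then $\mathcal E=\{0\}$ for $c=0$ and $\mathcal E=\{1\}$ for $c>0$. A run in which every value of $f$ is reported as zero is consistent with $c=0$ and with all sufficiently small $c>0$.

## 3 Basic notations in analytic geometry

A *term* in the variables $z_1,\dots,z_p$ is an integer polynomial in these variables and in expressions $(\partial^\alpha\varphi_i)(z_{j_1},\dots,z_{j_d})$. A *formula* is built from inequalities $u>0$, with $u$ a term, by Boolean operations and quantifiers over $I$. A formula without free variables is a *sentence*. A subset of a cube is *definable* if a formula describes it.

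Terms and formulas contain no real constants, so they can be enumerated. The sets $\Omega$, $\mathcal M$ and $\mathcal E$ are described by formulas that depend only on the format.

Definable sets are bounded subanalytic sets. We use the following facts. For (F1)–(F3) see [3,8]; all sets and graphs in these three statements are bounded and subanalytic.

**(F1)** If $A\ne\emptyset$, then $\dim(\operatorname{cl}A\setminus A)<\dim A$. The discontinuity set of a function on $A$ also has dimension less than $\dim A$. Moreover, $\dim A\ge r$ exactly when some projection of $A$ onto $r$ coordinates has interior points. Subanalytic maps do not increase dimension.

**(F2)** A function $(0,1)\to[0,1]$ either vanishes near $0$ or is asymptotic there to $ct^q$ with $c>0$ and $q\ge0$.

**(F3)** If $\dim A\le s$, then $\operatorname{cl}A$ is a finite union of sets $\chi(I^s)$, with each $\chi$ analytic on a neighborhood of $I^s$. This is a consequence of the uniformization theorem.

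**(F4)** If a function is holomorphic and bounded by $R$ on a complex neighborhood of $I^s$, its Chebyshev coefficients are bounded by $2^sR\rho^{-|\alpha|}$. Here $\rho>1$ depends only on the neighborhood. This follows by applying [18, Chap. 8] in each variable.

**(F5)** For a fixed number of variables, decision and quantifier elimination over the reals take polynomial time for densely encoded integer polynomials [2].

We also need the following result of Gabrielov.

**Theorem 3.1** ([10]) *Every definable set $S\subset I^n$ is a finite union of sets $\pi(T)$, where $\pi$ is the projection onto the first $n$ coordinates,*

$$T=\{z\in I^p\mid P(z)=0,\ Q_1(z)>0,\dots,Q_r(z)>0\}\neq\emptyset,\tag{3.1}$$

*$P,Q_1,\dots,Q_r$ are terms, and $\dim T\le\dim S$.*

The representation is the theorem of the complement in [10]. The dimension bound follows from the fiber cutting lemma of that paper by induction on $\dim S$; compare also [15, Theorem 0.2]. Several equations can be merged into a sum of squares, and we may assume $r\ge1$ by adding $1>0$.

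We measure analyticity by one integer. Write $\|q\|_1$ for the sum of the absolute values of the coefficients of a polynomial $q$. An integer $B\ge1$ is a *bound* for a function $u$ on a cube if for every $\ell\ge1$ there is a polynomial $q_\ell$ with

$$\deg q_\ell\le B\ell,\qquad \|q_\ell\|_1\le2^{B\ell},\qquad \sup|u-q_\ell|\le2^{-\ell}.\tag{3.2}$$

Every larger integer is then a bound too. The data have a common bound by (F4), because the Chebyshev polynomial of degree $j$ on $I$ has coefficient sum at most $6^j$.

**Lemma 3.2** *From a bound for the data and a term $u$ one can compute a bound for $u$. At a dyadic point with $O(\ell)$ digits, one can compute $u$ within $2^{-\ell}$ in polynomial time from $O(1)$ evaluations with $O(\ell)$ digits.*

*Proof* Let $q_\ell$ satisfy (3.2) for $\varphi_i$. Markov's inequality, applied to $q_{j+1}-q_j$, gives

$$\sup|\partial^\alpha\varphi_i-\partial^\alpha q_\ell|\le\sum_{j\ge\ell}\bigl(2B^2(j+1)^2\bigr)^{|\alpha|}2^{1-j}\le c\,2^{-\ell/2},$$

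with $c$ computable from $B$ and $\alpha$. Also $\|\partial^\alpha q_\ell\|_1\le(B\ell)^{|\alpha|}2^{B\ell}$. We can thus compute a bound for $\partial^\alpha\varphi_i$ and an upper estimate of its supremum. Sums, products and substitutions of variables are handled by applying the same operations to the approximating polynomials.

To compute $\partial^\alpha\varphi_i$ at a point, use a one-sided difference quotient directed into the cube. It needs $\prod_j(\alpha_j+1)$ values. By the estimates for the derivatives of order $|\alpha|+1$, a step size and a precision of the form $2^{-O(\ell)}$ suffice. □

## 4 Theoretical results

We first show that the truth of a sentence can be learned from approximate values. We then show that an analytic function can be reconstructed near a low-dimensional set from few values.

### 4.1 A dominance filter

Let $C\subset I^n$ and $W\subset I^{n'}$ be compact and definable. Let $a,b\ge0$ be functions on $I^n\times I^{n'}$ obtained from terms by finitely many maxima and minima. Define

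$$\gamma(w)=\max\bigl(\{0\}\cup\{b(w,z)\mid z\in W,\ a(w,z)=0\}\bigr),$$

$$\Phi(C)=\bigcap_{\eta>0}\operatorname{cl}\{w\in C\mid\gamma(w)<\eta\}.$$

We say that $\Phi$ *filters $C$ against $W$*. One may read $a(w,z)=0$ as "$z$ is at least as good as $w$" and $b(w,z)$ as the gain. For the cone $K^1\times\{0\}$ of [9, Theorem 4.1], the zeros of $\gamma$ are then the lower level minimal points. One pass can retain points far from these zeros, but finitely many passes remove them.

**Lemma 4.1** *With $W,a,b$ fixed and $Z=\{\gamma=0\}$, we have $\Phi^{n+1}(C)=\operatorname{cl}(C\cap Z)$.*

*Proof* The compact sets $\Phi^j(C)$ decrease and contain $C\cap Z$. Put $R_j=\Phi^j(C)\setminus\operatorname{cl}(C\cap Z)$, so that $\gamma>0$ on $R_j$.

A point of $R_{j+1}$ is a limit of points of $\Phi^j(C)$ along which $\gamma\to0$. These points eventually lie in $R_j$. Hence $R_{j+1}$ consists of discontinuities of $\gamma|_{R_j}$. By (F1) the dimension drops at each step, and $R_{n+1}=\emptyset$. □

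A *program* is a finite sequence of operations that starts from cubes and uses products, unions, coordinate projections, permutations of coordinates and filters. The cube $I^0$ is a single point. The following sets can be produced from compact sets already constructed.

1. The zero set of $b$ in $C$: filter against $I^0$ with $a=0$.
2. The intersection $C\cap C'$: project the zero set of $\|w-w'\|$ in $C\times C'$.
3. The set $\operatorname{cl}(C\setminus C')$: filter against $C'$ with $a=\|w-z\|$ and $b=1$.
4. The set $H(C,C')=\{(w,\eta)\in C\times I\mid\eta\le\operatorname{dist}(w,C')\}$: filter $C\times I$ against $C'$ with $a=0$ and $b=\max\{\eta-\|w-z\|,0\}$.

**Theorem 4.2** *From a formula one can compute a program which, for all analytic data, produces the closure of the set described by the formula.*

*Proof* For compact $W\subset I^n\times I$ put

$$W^+=\{w\mid(w,\eta)\in W\text{ for some }\eta>0\}.$$

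Suppose that programs for $W$ and for a set $C\subset I^n$ are given. Let $Y=W^+$ and $Z=I^n\setminus Y$. Then $\operatorname{cl}(C\cap Y)$ is the projection of

$$\operatorname{cl}\bigl((W\cap(C\times I))\setminus(I^n\times\{0\})\bigr).$$

By Lemma 4.1, $\operatorname{cl}(C\cap Z)$ results from $n+1$ filters against $W$ with $a(w,(z,\eta))=\|w-z\|$ and $b=\eta$. So both closures have programs.

It therefore suffices to construct, by induction on the formula, a program for some $W$ such that $W^+$ is the set described. For $u>0$ take the zero set of $\max\{\eta-u(w),0\}$. Disjunctions correspond to unions, existential quantifiers to projections, and unused variables to products with $I$.

For a negation we must represent $Z=I^n\setminus W^+$. We use the classical chain of alternating closures, cf. [7]:

$$C_0=\operatorname{cl}Z,\qquad C_j'=\operatorname{cl}(C_j\cap Y),\qquad C_{j+1}=\operatorname{cl}(C_j'\cap Z).$$

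All these sets have programs. Each $C_j$ is the closure of a definable set $Z_j\subset Z$, so $C_j\cap Y\subset\operatorname{cl}Z_j\setminus Z_j$. By (F1), $\dim C_{j+1}<\dim C_j$ unless $C_j=\emptyset$. Thus $C_{n+1}=\emptyset$.

We have $C_j\setminus C_j'\subset Z$, and each point of $Z\cap C_j$ lies in $C_j\setminus C_j'$ or in $C_{j+1}$. Consequently

$$Z=\bigcup_{j=0}^n(C_j\setminus C_j')=\Bigl(\bigcup_{j=0}^nH(C_j,C_j')\Bigr)^{+}.\qquad\square$$

We now run programs on inexact data. An *estimator* for $C$ is an always terminating algorithm with inputs $N\ge1$ and $t\in\{\frac12,\frac14,\dots\}$. It makes evaluations and returns a finite set $C(N,t)$ of dyadic points. We require that for some $N_0$, which may depend on the data,

$$d_H(C(N,t),C)\le t\qquad\text{for all }N\ge N_0\text{ and all }t.$$

**Lemma 4.3** *From a program one can compute an estimator for the set it produces.*

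*Proof* Cubes are estimated by grids. Products, unions, projections and permutations are applied directly to the estimates.

For a filter put $\eta=t^N$, $\delta=\eta^N$ and $h=\delta^N$. Obtain $\tilde C=C(N,h)$ and $\tilde W=W(N,h)$. Treating $N$ as a bound for the data, compute values $\tilde a,\tilde b$ on $\tilde C\times\tilde W$ with accuracy $h$. Return the points $w\in\tilde C$ for which

$$\text{no }z\in\tilde W\text{ satisfies }\ \tilde a(w,z)\le\delta\ \text{ and }\ \tilde b(w,z)\ge\eta .$$

The functions $a,b$ are Lipschitz. For large $N$, uniformly in $t$, all the requested accuracies are therefore met, and $\tilde a,\tilde b$ differ by at most $\delta/2\le\eta/2$ from the values of $a,b$ at any pair of arguments within distance $h$.

*Every returned point is close to $\Phi(C)$.* Let $w$ be returned and choose $w_0\in C$ within $h$ of $w$. If $\gamma(w_0)\ge2\eta$, a point of $\tilde W$ near a maximizer in the definition of $\gamma(w_0)$ would exclude $w$. So $\gamma(w_0)<2\eta$. With $\sup\emptyset=0$, put

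$$\omega(\eta)=\sup\{\operatorname{dist}(v,\Phi(C))\mid v\in C,\ \gamma(v)<2\eta\}.$$

Since $\Phi(C)$ is a decreasing intersection of compact sets, $\omega(\eta)\to0$ as $\eta\to0$. By (F2), $\omega(\eta)\le\eta^{1/M}$ for some $M$ and all small $\eta$. Hence $\operatorname{dist}(w,\Phi(C))\le h+t^{N/M}\le t$ for large $N$.

*Every point of $\Phi(C)$ is close to a returned point.* Put

$$C_{\eta,\delta}=\{w\in C\mid\text{no }z\in W\text{ has }a(w,z)\le2\delta\text{ and }b(w,z)\ge\eta/2\}.$$

Fix $\eta$ and let $\delta\downarrow0$. Since $W$ is compact, these sets increase to $\{w\in C\mid\gamma(w)<\eta/2\}$, whose closure contains $\Phi(C)$. Since $\Phi(C)$ is compact, the number

$$\Delta(\eta)=\sup\{\delta\in(0,1]\mid\operatorname{dist}(v,C_{\eta,\delta})<\eta\text{ for all }v\in\Phi(C)\}$$

is positive. By (F2), $\Delta(\eta)\ge\eta^{M'}$ for some $M'$ and all small $\eta$.

For large $N$ we thus have $\delta=\eta^N<\Delta(\eta)$. Every $v\in\Phi(C)$ is then within $\eta$ of some $w_0\in C_{\eta,\delta}$. A point of $\tilde C$ within $h$ of $w_0$ cannot be excluded, by the definition of $C_{\eta,\delta}$. Its distance from $v$ is at most $\eta+h\le t$. □

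**Corollary 4.4** *There is a terminating test, with a sentence and an integer $N$ as inputs, which for each fixed sentence and fixed data returns the correct truth value for all large $N$.*

*Proof* A sentence describes a set $C\subset I^0$, which is nonempty exactly when the sentence is true. Apply Theorem 4.2 and Lemma 4.3, and accept if $C(N,\frac12)\ne\emptyset$. □

### 4.2 Sampling near a low-dimensional set

Let $v_D(z)\in\mathbb R^\nu$ be the vector of all monomials of degree at most $D$ in $z\in\mathbb R^p$. Thus $\nu=\binom{D+p}{p}$.

**Lemma 4.5** *Let $T\subset I^p$ be nonempty and definable with $\dim T\le s$, and let $c\ge1$. There is a constant $c'$ such that, for all $\kappa\ge1$ and $D\le c\kappa$, some subspace $V\subset\mathbb R^\nu$ with $\dim V\le c'\kappa^s$ satisfies*

$$\operatorname{dist}(v_D(z),V)\le2^{-c\kappa}\qquad\text{for all }z\in I^p\text{ with }\operatorname{dist}(z,T)\le4\cdot2^{-\kappa}.$$

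*Proof* For bounded $\kappa$ take $V=\mathbb R^\nu$, so assume that $\kappa$ is large. By (F3) we can write $z=\chi(\theta)+e$. Here $\chi$ is one of finitely many analytic maps with $\chi(I^s)\subset\operatorname{cl}T$, and $\theta\in I^s$, $\|e\|\le4\cdot2^{-\kappa}$.

Fix an integer $M>c$. For a monomial $\mu$ of degree at most $D$, Taylor's formula along a segment in $I^p$ gives

$$\Bigl|\mu(z)-\sum_{|\beta|<M}(\partial^\beta\mu)(\chi(\theta))\frac{e^\beta}{\beta!}\Bigr|\le(D\|e\|)^M\le2^{-c\kappa-1}.$$

On a fixed complex neighborhood of $I^s$, all the functions $(\partial^\beta\mu)\circ\chi$ are holomorphic and bounded by $2^{O(\kappa)}$. By (F4) we may replace them by real polynomials in $\theta$ of degree $O(\kappa)$, with a further total error of at most $2^{-c\kappa-1}$.

Hence $v_D(z)$ is within $2^{-c\kappa}$ of the value of a vector polynomial of degree $O(\kappa)$ in $\theta$ and degree less than $M$ in $e$. This polynomial has $O(\kappa^s)$ coefficient vectors. Let $V$ be their span, taken over all $\chi$. □

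The next algorithm benefits from Lemma 4.5 without knowing $T$ or the maps $\chi$.

**Theorem 4.6** *Fix a term $u$ in $p$ variables and a bound for the data. There is an algorithm which, given $\ell$ and a quantifier-free description of a semialgebraic set $U\subset I^p$, returns a rational polynomial $\tilde u$ with $|u-\tilde u|\le2^{-\ell}$ on $U$. It has the following properties.*

(a) *Its running time is polynomial in $\ell$ and the size of the description. The size of $\tilde u$ is polynomial in $\ell$ alone. All evaluations have $O(\ell)$ digits.*

(b) *Let $T\subset I^p$ be nonempty and definable with $\dim T\le s$. If $1\le\kappa\le\ell\le c_0\kappa$ and every point of $U$ is within $3\cdot2^{-\kappa}$ of $T$, it makes $O(\kappa^s)$ evaluations. The constant depends only on $u$, the bound, $T$ and $c_0$.*

*Proof* Compute a bound $B$ for $u$. For an integer $\ell'\ge\ell$ put

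$$D=B\ell',\qquad\nu=\tbinom{D+p}{p},\qquad\tau=2^{-(B+1)\ell'},\qquad v=v_D.$$

Take the least $\ell'$ with $(8\nu+1)2^{-\ell'}\le2^{-\ell}$. Then $\ell'=O(\ell)$.

*Choice of points.* We maintain an invertible $\nu\times\nu$ matrix $X$, starting with $\tau$ times the identity. Let $e_1,\dots,e_\nu$ be the unit vectors. Repeat the following exchanges as long as one applies.

1. If $|(X^{-1}\tau e_j)_i|>2$ for some $i,j$, replace column $i$ by $\tau e_j$.
2. Otherwise, if $|(X^{-1}v(z))_i|>2$ for some $i$ and $z\in U$, find a dyadic $\tilde z\in I^p$ with $O(\ell)$ digits within $\tau/(4\nu D)$ of such a $z$. Replace column $i$ by $v(\tilde z)$.

In the second case all entries of $X^{-1}$ have modulus at most $2/\tau$. Each monomial is $D$-Lipschitz on $I^p$, so $|(X^{-1}v(\tilde z))_i|\ge3/2$.

Each exchange therefore multiplies $|\det X|$ by at least $3/2$. As $\tau^\nu\le|\det X|\le\nu!$, there are polynomially many exchanges. Each takes polynomial time by (F5), with $\tilde z$ found by bisection. No evaluations have been made so far.

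At termination,

$$\|X^{-1}v(z)\|\le2\quad(z\in U),\qquad|(X^{-1})_{ij}|\le2/\tau.\tag{4.1}$$

Let $v(z_1),\dots,v(z_r)$ be the columns that came from exchanges of the second kind.

*Reconstruction.* By Lemma 3.2, compute numbers $u_i$ within $2^{-\ell'}$ of $u(z_i)$. By linear programming find a polynomial $\tilde u$ with

$$\deg\tilde u\le D,\qquad\|\tilde u\|_1\le2^{B\ell'},\qquad|\tilde u(z_i)-u_i|\le2\cdot2^{-\ell'}\quad(i\le r).$$

The polynomial $q=q_{\ell'}$ of (3.2) is feasible. The size of this linear program is polynomial in $\ell$ and does not depend on the description of $U$.

The coefficient vector of $\tilde u-q$ has scalar product of modulus at most $4\cdot2^{-\ell'}$ with each $v(z_i)$, and at most $2\cdot2^{-\ell'}$ with each $\tau e_j$. By (4.1), $|\tilde u-q|\le8\nu\,2^{-\ell'}$ on $U$. This gives the required accuracy and proves (a).

*Number of points.* Under the assumptions of (b), all $z_i$ are within $4\cdot2^{-\kappa}$ of $T$. Choose $c$, independent of $\kappa$, with $D\le c\kappa$ and $2^{-c\kappa}<\tau/(2\nu^2)$. Let $V$ be given by Lemma 4.5.

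Suppose that $r>\dim V$. Then the approximations in $V$ of $v(z_1),\dots,v(z_r)$ are linearly dependent. So some vector $\zeta$ with $\|\zeta\|=1$ satisfies $\|X\zeta\|\le\nu2^{-c\kappa}$. By (4.1),

$$1=\|X^{-1}X\zeta\|\le(2\nu/\tau)\,\nu\,2^{-c\kappa}<1,$$

a contradiction. Hence $r\le\dim V=O(\kappa^s)$. □

## 5 Numerical methods

Fix a formula describing a set $S$, for instance $S=\mathcal E$. A *certificate* is a finite list of systems of the form (3.1), each with integers $L'>L\ge1$. For each system write $Q=\min_iQ_i$.

The certificate is *valid* if its sets $T$ are nonempty, have dimension at most $\dim S$, satisfy $\bigcup\pi(T)=S$, and have the following two properties for all $t\in(0,\frac12]$.

**(C1)** Every point of $T$ is within $t$ of a point of $T$ at which $Q\ge2t^L$.

**(C2)** Every $z\in I^p$ with $Q(z)\ge t^L/2$ and $|P(z)|\le2t^{L'}$ is within $t$ of a point of $T$.

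These conditions take over the role that the regularity assumptions play in the refinement step of [9]. Unlike those assumptions, they can always be met.

**Lemma 5.1** *A valid certificate exists. The validity of a given certificate is expressed by a sentence that can be computed from it.*

*Proof* Take the systems of Theorem 3.1. For each of them put

$$\rho(t)=\sup\{q\in I\mid\operatorname{dist}(z,T\cap\{Q\ge q\})<t\text{ for all }z\in T\}.$$

This function is nondecreasing. It is positive because $T$ contains a finite $t/2$-net and $Q>0$ on $T$. By (F2), $\rho(t)>2t^L$ on $(0,\frac12]$ for large $L$. This gives (C1).

With $L$ fixed, put

$$\rho'(t)=\min\bigl(\{1\}\cup\{|P(z)|\mid z\in I^p,\ Q(z)\ge t^L/2,\ \operatorname{dist}(z,T)\ge t\}\bigr).$$

This function is nondecreasing, and it is positive by compactness. By (F2), $\rho'(t)>2t^{L'}$ on $(0,\frac12]$ for large $L'$. This gives (C2).

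The comparison of dimensions is a sentence by the projection criterion in (F1). The other requirements are sentences as written. □

Fix an enumeration of all certificates.

**Algorithm 1** (Identification) For $N=1,2,\dots$ perform the following steps.

**Step 1:** Evaluate the data with accuracy $2^{-N}$ on the grid of mesh $2^{-N}$. By linear programming, find the least $B\le N$ with this property: for each $\varphi_i$ and each $\ell\le N$, some polynomial $q$ with $\deg q\le B\ell$ and $\|q\|_1\le2^{B\ell}$ matches the grid values within $2^{-\ell}+2^{-N}$. If there is no such $B$, take $B=N$.

**Step 2:** Apply the test of Corollary 4.4, with parameter $N$, to the validity sentences of the first $N$ certificates. Report $B$ together with the first accepted certificate, or with the empty list if none is accepted.

**Lemma 5.2** *From some round on, Algorithm 1 always reports the same pair. It consists of a bound for the data and a valid certificate.*

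*Proof* A true bound passes the test in Step 1 in every round. Conversely, suppose that $B$ passes in infinitely many rounds. For fixed $i$ and $\ell$, the polynomials found lie in a compact set. Any limit of a subsequence is within $2^{-\ell}$ of $\varphi_i$ at all dyadic points, hence everywhere. So $B$ is a bound. It follows that Step 1 eventually always returns the least bound.

By Lemma 5.1 there is a first valid certificate. For large $N$, the test in Step 2 is correct for this certificate and for its finitely many predecessors. □

The second part of the method is the refinement. Put $t_j=2^{-2^j}$, so that $t_{j+1}=t_j^2\le t_j/4$ for $j\ge1$.

**Algorithm 2** (Refinement, with input $k$)

**Step 3:** Run Algorithm 1 for $\lceil\log_2k\rceil$ machine steps and take the last pair reported. If there is none, return $\emptyset$. Put $J=\lceil\log_2(k+2)\rceil$.

**Step 4:** For each system of the certificate set $U_1=I^p$, and perform Steps 4a and 4b for $j=1,\dots,J$.

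**Step 4a:** By Theorem 4.6, compute polynomials $\tilde P,\tilde Q_i$ that approximate $P,Q_i$ within $t_j^{L'}$ on $U_j$. If a linear program is infeasible, which can happen only for a wrong bound, return $\emptyset$.

**Step 4b:** Set

$$A_j=\{z\in I^p\mid|\tilde P(z)|\le t_j^{L'},\ \tilde Q_i(z)\ge t_j^L\text{ for all }i\},$$

$$U_{j+1}=\{z\in I^p\mid\operatorname{dist}(z,A_i)\le t_i+2t_{j+1}\text{ for }i=1,\dots,j\}.$$

**Step 5:** Return the union $S_k$ of the sets $\pi(U_{J+1})$ over all systems.

The sets $A_j$ may have spurious parts outside $U_j$. We do not remove them by intersecting with $U_j$, since this would nest the quantifier eliminations. The margins $2t_{j+1}$ keep these parts from affecting the result.

**Theorem 5.3** *Let a formula be fixed. For all data analytic on a neighborhood of $I^d$, Algorithm 2 terminates for every $k$, and there is a $k_0$ such that*

$$d_H(S_k,S)\le2^{-k}\qquad\text{for all }k\ge k_0.$$

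*The algorithm makes $O(k^s)$ evaluations if $s=\dim S\ge1$, and $O(\log k)$ if $S$ is finite or empty. All evaluations have $O(k)$ digits, and the running time is polynomial in $k$. The threshold $k_0$, the constants and the polynomial depend on the problem and its oracle.*

*Proof* Every step terminates, whatever pair is reported. By Lemma 5.2, for all $k\ge k_0$ Step 3 yields one fixed true bound and one fixed valid certificate. If $S=\emptyset$, the certificate is the empty list and we are done. Otherwise consider one of its sets $T$.

*Accuracy.* We prove by induction on $j$ that

$$\operatorname{dist}(z,A_j)\le t_j\quad(z\in T),\qquad\operatorname{dist}(z,T)\le3t_j\quad(z\in U_{j+1}).\tag{5.1}$$

The first inequality for the indices below $j$ gives $T\subset U_j$. So the polynomials of Step 4a are accurate on $T$, and all points of $T$ with $Q\ge2t_j^L$ lie in $A_j$. Now (C1) gives the first inequality for $j$.

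Let $z\in U_{j+1}$ and choose $z'\in A_j$ with $\|z-z'\|\le t_j+2t_{j+1}$. For $i<j$,

$$\operatorname{dist}(z',A_i)\le t_i+t_j+4t_{j+1}\le t_i+2t_j .$$

Hence $z'\in U_j$, and the polynomials are accurate at $z'$. It follows that $|P(z')|\le2t_j^{L'}$ and $Q(z')\ge t_j^L/2$. By (C2),

$$\operatorname{dist}(z,T)\le2t_j+2t_{j+1}\le3t_j .$$

This proves (5.1). In particular $T\subset U_{J+1}$ and $d_H(U_{J+1},T)\le3t_J\le2^{-k}$. Projections and finite unions preserve this estimate.

*Evaluations.* In iteration $j$ put $\kappa=2^{j-1}$. Every point of $U_j$ is within $3\cdot2^{-\kappa}$ of $T$. This follows from (5.1) for $j>1$ and is trivial for $j=1$. The requested number of digits is $\ell=2L'\kappa$. By Theorem 4.6(b), the total number of evaluations, including those of Step 3, is

$$O(\log k)+\sum_{j=1}^JO(2^{js}).$$

This is $O(k^s)$ for $s\ge1$ and $O(\log k)$ for $s=0$.

*Time.* By Theorem 4.6(a), every $A_i$ has a description of size polynomial in $k$, independently of the description of $U_i$. Each $U_j$ is an intersection of at most $J$ neighborhoods of such sets. Each neighborhood requires one quantifier elimination in $2p$ variables, and $p$ is fixed. The claim follows from (F5) and Theorem 4.6(a). □

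**Corollary 5.4** *Under the assumptions of Sect. 2, Theorem 5.3 applies to $\Omega$, $\mathcal M$ and $\mathcal E$, with methods that depend only on the format. In particular, for every problem and all sufficiently large $k$, the efficient set is computed within $2^{-k}$ from*

$$O\bigl(k^{\min\{m_2-1,\,d\}}\bigr)\ \text{ evaluations if }m_2\ge2,\qquad O(\log k)\ \text{ evaluations if }m_2=1.$$

*For these $k$ the output is empty exactly when* (2.1) *has no solution.*

*Proof* No two points of $\mathcal E$ differ by a nonzero element of $K^2$. Hence $\mathcal E$ has no interior points and $\dim\mathcal E\le m_2-1$. Also $\dim\mathcal E\le\dim\mathcal M\le d$. □

For example, the test problem of [9, Sect. 6.1] has analytic data on a box containing its feasible set and has $m_2=2$. After rescaling, $O(k)$ evaluations determine its efficient set to $k$ digits. Theorem 5.3 equally covers weak minimality, pessimistic variants and any fixed number of levels, provided the set sought is described by a formula.

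An almost equidistant representation, as sought in [9], needs no further evaluations.

**Corollary 5.5** *Let $S\neq\emptyset$ have dimension $s$, let $k\ge k_0$, and let $\alpha=2^{-i}$ with $1\le i\le k$. From $S_k$ one can compute, in time $\alpha^{-s}$ times a polynomial in $k$, a finite set with these properties: its points have mutual distances at least $\alpha$, each has distance at most $2^{1-k}$ from $S$, and every point of $S$ is within $3\alpha$ of one of them.*

*Proof* By (F3), for each $j\le k$ only $O(2^{js})$ dyadic cubes of side $2^{-j}$ meet $S_k$. List those of side $\alpha$ by successive subdivision, using (F5). In each cube find by bisection a point within $2^{-k}$ of $S_k$. Then choose greedily a maximal subset with mutual distances at least $\alpha$. Only points in neighboring cubes have to be compared. □

## 6 Lower bounds

We show that the orders in Corollary 5.4 are optimal, even though the constants and the threshold may depend on the problem. The examples have a trivial lower level. So, in the worst case over a format, an arbitrary analytic lower level does not raise the asymptotic order of the number of evaluations.

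**Theorem 6.1** *Fix a format with $K^2=\mathbb R^{m_2}_+$. There is a probability distribution on analytic problems of this format with the following property. For every method that receives correctly rounded values, almost surely and for all large $k$, an output within $2^{-k}$ of $\mathcal E$ requires more than*

$$\Bigl(\frac{k}{10s}\Bigr)^{s}\ \text{ evaluations if }m_2\ge2,\text{ where }s=\min\{m_2-1,d\},$$

*and more than $\frac12\log_3k-1$ evaluations if $m_2=1$.*

*Proof* Let $f\equiv0$ and let all constraint functions equal $1$, so that $\Omega=I^d$. If $m_2=1$, put $s=1$ in what follows. The objective $F$ will depend only on the first $s$ coordinates $w$ of $(x,y)$. With independent standard normal variables $\xi_\alpha$, put

$$\psi(w)=\sum_{\alpha\in\mathbb N_0^s}\xi_\alpha2^{-|\alpha|}w^\alpha .$$

Almost surely $\psi$ is analytic on $(-2,2)^s$. Let $\mathcal G$ be the event that $\psi$ and its derivatives of order at most two have modulus less than $1/(4s)$ on $I^s$. This event has positive probability: a sufficiently late tail of the series is small with positive probability, and independently so is the finite initial part. Our distribution is obtained by conditioning on $\mathcal G$.

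By the Borel–Cantelli lemma, it suffices to show that the unconditioned probabilities

$$p_k=\Pr(\mathcal G\text{ holds and the method succeeds with at most }n\text{ evaluations})$$

are summable, where $n=n(k)$ is chosen below. We may reveal exact values to the method. We truncate or pad each run to exactly $n$ evaluation points $z_1,\dots,z_n\in I^s$.

For a finitely supported vector $e$ of Euclidean norm one, put $q_e(w)=\sum_\alpha e_\alpha2^{-|\alpha|}w^\alpha$. The conditional law of a Gaussian vector given adaptively chosen linear measurements is the same as if those measurements had been fixed in advance [17, Chap. 6]. We use the following consequence.

**(G)** Suppose that $e$ depends measurably on the answers so far and that $q_e$ vanishes at all points evaluated so far. Then $\lambda=\langle\xi,e\rangle$ is standard normal, conditionally on these answers and on $\xi-\lambda e$.

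Changing $\lambda$ adds the corresponding multiple of $q_e$ to $\psi$.

*The case $m_2\ge2$.* Let

$$F=(w_1,\dots,w_s,h(w),0,\dots,0),\qquad h(w)=\frac34-\frac1{2s}\sum_{i=1}^sw_i+\psi(w).$$

On $\mathcal G$, the function $h$ takes values in $I$, is strictly decreasing in each variable, and is $1$-Lipschitz. Hence $\mathcal E$ is its graph, padded with zeros. If one output is within $2^{-k}$ of two such graphs, the two functions differ by at most $4\cdot2^{-k}$.

Put $D=\lfloor k/(10s)\rfloor$ and $n=\lfloor(k/(10s))^s\rfloor<(D+1)^s$. There is a unit vector $e$, supported in $\{0,\dots,D\}^s$, such that $q_e$ vanishes at $z_1,\dots,z_n$.

For $D\ge1$, the Lagrange polynomials for the nodes $0,1/D,\dots,1$ have total coefficient sum at most $4^DD^D/D!\le16^D$. Tensor product interpolation therefore gives

$$\sup_{I^s}|q_e|\ge16^{-sD}\|q_e\|_1\ge2^{-5sD}\ge2^{-k/2}.$$

Condition as in (G). The values of $\lambda$ for which $\mathcal G$ holds and the output is correct lie in an interval of length $4\cdot2^{-k/2}$. Thus $p_k\le4\cdot2^{-k/2}$.

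*The case $m_2=1$.* Let $F=h(w)=\frac14+(w-\frac12)^2+\psi(w)$. On $\mathcal G$ this function takes values in $I$, has a unique minimizer $w^*\in(0,1)$, and satisfies $|h'(z)|\le3|z-w^*|$. For large $k$ put

$$n=\lfloor\tfrac12\log_3k\rfloor-1,\qquad r_j=2^{-3^j\sqrt k}.$$

Then $\prod_{1\le i<j}r_i\ge r_j^{1/2}$. The polynomial $\prod_{i\le j}(w-z_i)$ has coefficient sum at most $2^j$. It therefore equals $c\,q_e$ for a unit vector $e=e^{(j)}$ and some $0<c\le4^j$.

Let $E_j$ be the event that $\mathcal G$ holds and $j$ is the first index with $|z_j-w^*|\le r_j$. On $E_j$ we have $|h'(z_j)|\le3r_j$ and $|z_j-z_i|\ge r_i/2$ for $i<j$. These distances are determined by the first $j-1$ answers, and the bounds on them imply

$$|q_{e^{(j)}}'(z_j)|\ge8^{-j}r_j^{1/2}.$$

Applying (G) after $j-1$ answers gives $\Pr(E_j)\le6\cdot8^jr_j^{1/2}$. The sum over $j$ is $O(2^{-\sqrt k})$.

If $\mathcal G$ holds and none of $E_1,\dots,E_n$ occurs, then for $e=e^{(n)}$,

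$$|q_e(w^*)|\ge4^{-n}r_{n+1}^{1/2}\ge\sigma:=4^{-n}2^{-k/2}.$$

Condition as in (G) after all $n$ answers. The minimal value of $h$ is a concave function of $\lambda$, and $q_e(w^*)$ is a supergradient. Consider the points where a concave function has a supergradient of modulus at least $\sigma$ and takes values in a given interval of length $2\cdot2^{-k}$. They lie in two intervals of length $2\cdot2^{-k}/\sigma$, one for each sign of the supergradient. Hence

$$p_k\le O(2^{-\sqrt k})+4^{n+1}2^{-k/2},$$

which is summable. □

## 7 Conclusion and outlook

For analytic data on a box, the exact efficient set of a multiobjective bilevel problem can be approximated from function values without convexity or regularity assumptions. Adaptive refinement makes the asymptotic number of evaluations depend on the dimension of the set sought, while the number of variables and the degeneracy of the lower level enter this count only through the constant and the threshold. For the componentwise upper level ordering, the resulting worst-case order is optimal.

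We do not claim that the method is practical. The search for a certificate may take very long, the method cannot tell when it has found one, and the degree of the polynomial time bound depends on the certificate. It remains open to bound the threshold in terms of a condition number, and to find certificates directly for structured classes of problems.
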